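\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{When the closed form gives Whittle's index\\ for limited processor sharing servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ayesta, Gupta and Verloop gave a closed form for Whittle's index of a discrete-time limited processor sharing (LPS-$d$) server. Their result needs two hypotheses, which they verified only for $d=1$. We study it for every $1\le d\le\infty$, every arrival probability $p\in(0,1)$, every capacity $q\in(0,1)$ and every unbounded non-decreasing holding cost.

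We prove that the first hypothesis always holds. We prove that the server is indexable in the sense of the optimality equation, transient states included, and that the closed form is its index if and only if the closed form is non-increasing, which is the second hypothesis. This hypothesis holds whenever each cost increment is at least $q/2$ times the previous one, in particular for all convex, power and logarithmic costs. Some such condition is needed: for no $d\ge2$ can $q/2$ be replaced by $q/7$, and for $d=2$ the best constant valid for all $p$ is exactly $q/(4-q)$. Finally, for the same class of servers, Whittle's index policy without blocking is stable whenever $p$ is below the total capacity.
\end{abstract}

\textbf{keywords:} Load balancing, limited processor sharing, restless bandits, indexability, stability.

\section{Introduction}
We consider a dispatcher that routes a Bernoulli stream of jobs to servers with different speeds and different scheduling disciplines. Each server divides its capacity $q$ equally among at most $d$ jobs. The value $d=1$ gives First Come First Served (FCFS), and $d=\infty$ gives Processor Sharing (PS).

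Ayesta, Gupta and Verloop \cite{AGV} applied Whittle's relaxation \cite{Whittle} to this model. Let $\pi^n$ be the stationary law of a server that admits jobs in states $0,\dots,n$ only. Let $C$ be its holding cost, $p$ the arrival probability and $D$ the cost of blocking a job. Their main result \cite[Proposition 3]{AGV} is that Whittle's index equals
\begin{equation}\label{closed}
W(n)=pD-\frac{\bar C_n-\bar C_{n-1}}{F_n-F_{n-1}},\qquad
\bar C_n=\sum_{x=0}^{n+1}C(x)\pi^n(x),\qquad F_n=\sum_{x=0}^n\pi^n(x),
\end{equation}
provided that
\[
\text{(H1)}\quad F_n \text{ is strictly increasing},\qquad\qquad \text{(H2)}\quad W(n)\text{ is non-increasing}.
\]
They check both hypotheses for $d=1$, where $\pi^n$ is explicit. For $d\ge2$ several jobs may leave in one slot, and the support for (H1) and (H2) in \cite{AGV} is numerical. The stability of the resulting policy is also left open there.

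Our approach avoids $\pi^n$. We express \eqref{closed} as the lifetime cost of one marginal job, whose steps turn out to be mixtures of binomial laws. For $p,q\in(0,1)$, $1\le d\le\infty$ and $C$ non-decreasing and unbounded, the contributions are the following.
\begin{itemize}
\item Hypothesis (H1) always holds (Proposition~\ref{prop:H1}).
\item The server is indexable when optimal actions are read from the optimality equation in every state. Its index is \eqref{closed} if and only if (H2) holds (Theorem~\ref{thm:main}).
\item Put $c(j)=C(j)-C(j-1)$, and let $R_j$ be the number of departures in a slot that starts with $j$ jobs. Then (H2) holds if
\begin{equation}\label{ratio}
c(j+1)\ge\rho_j\,c(j)\quad\text{for all }j\ge2,\qquad\text{where }\rho_j=\P(R_j\ge2\mid R_j\ge1)\le q/2 .
\end{equation}
For $d=1$ this condition is empty. For every $d$ it covers all convex costs, all powers $n^\alpha$ with $\alpha>0$, and $\log(1+n)$.
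\item For every $d\ge2$, (H2) fails for some costs and some $p$. Among constants valid for all $p$, the one in \eqref{ratio} is optimal for $d=2$ and within a factor $3.5$ of optimal for $d\ge3$ (Proposition~\ref{prop:sharp}). For $d=2$ and all $p,q$, (H2) fails for the mean--variance cost used in \cite{AGV} when its linear part is small enough (Proposition~\ref{prop:mv}).
\item Without blocking, Whittle's index policy is stable whenever $p$ is less than the sum of the capacities, whether or not (H2) holds (Proposition~\ref{prop:stable}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:index} leads to the main theorem and to stability. Section~\ref{sec:costs} treats particular costs and the sharpness of \eqref{ratio}, and Section~\ref{sec:end} lists what remains open. Three lemmas are proved in the appendix.

\section{Related literature}\label{sec:related}
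Besides \cite{AGV}, the closest work is that of Borkar and Pattathil \cite{BP}. They treat indexability for $d=\infty$ and linear costs under the assumption $q>2p$, mention convex costs as an extension, and compute the index iteratively. They ask whether the assumption can be weakened and whether the index policy is then stable. Both papers argue that $F_n$ is non-decreasing by comparing two transition matrices row by row. That comparison requires $R_{j+1}$ to dominate $R_j$ stochastically. For $1\le j<d$ these variables have equal means and different laws, so we use another argument.

A later paper of Ayesta, Gupta and Verloop \cite{AGV2} extends the form \eqref{closed} to general bandits, and monotonicity remains a hypothesis of the general formula. For routing to queues that lose one job at a time, indices have been studied in, for example, \cite{Argon,GKO,NM02,SBK}.

Ni\~no-Mora's partial conservation laws \cite{NM02,NM06}, surveyed in \cite{NM23}, show that a candidate index is Whittle's index if it is monotone and the marginal work is positive. Theorem~\ref{thm:main}(i) is a statement of the same kind. It does not follow from that theory, because the marginal work of an LPS-$d$ server can be negative (Remark~\ref{rmk:work}).

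Several of our tools are borrowed. Pricing an admission through an extra customer of lowest priority is an idea of Hassin \cite{Hassin}, developed for exponential queues by Wang \cite{Wang}. Differencing a monotone transition matrix is classical \cite{KK}, as are sign-change arguments based on likelihood ratios \cite{Karlin}. Lyapunov functions that sum a slowly varying weight over each queue are familiar from generalized MaxWeight scheduling \cite{ESP}.

\section{Model description}\label{sec:model}
The model is that of \cite{AGV}. In each slot one job arrives with probability $p\in(0,1)$. It is sent to one of $K$ servers, or blocked at cost $D$. Server $k$ has capacity $q_k\in(0,1)$, sharing limit $d_k\in\{1,2,\dots,\infty\}$ and a non-decreasing holding cost $C_k$. We subtract a constant so that $C_k(0)=0$, and we omit $k$ when discussing one server.

Put $m_x=\min(x,d)$. A server holding $x\ge1$ jobs completes $R_x\sim\Bin(m_x,q/m_x)$ of them in a slot, and $R_0=0$. Write $Y_x=x-R_x$. If the server is \emph{passive}, its next state is $Y_x$. If it is \emph{active}, its next state is $Y_x+\psi$, where $\psi$ is an independent Bernoulli($p$) variable.

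Threshold $n\ge-1$ is the policy that is active exactly in the states $x\le n$. Its stationary law $\pi^n$ has support $\{0,\dots,n+1\}$, and $F_{-1}=\bar C_{-1}=0$. We exclude $q=1$ because state $2$ is then unreachable from below, so that \eqref{closed} reads $0/0$ for $n\ge2$.

\subsection*{Stochastic optimal control}
Whittle's relaxation with subsidy $W$ separates the servers \cite[Section 4.1]{AGV}. Put $\lambda=pD-W$. A server with queue length $N_t$ then minimizes the long-run average of
\[
\kappa_t=C(N_t)+\lambda\,\mathbf 1\{\text{passive in slot }t\}.
\]
The average cost does not depend on the actions taken in transient states. In \cite{AGV} these states are counted as passive, since only thresholds are compared. We determine their actions from the relative value function. Let $T=\min\{t\ge1:N_t=0\}$ and define
\begin{equation}\label{gh}
g=\inf\frac{\E_0\sum_{t<T}\kappa_t}{\E_0T},\qquad h(x)=\inf\E_x\sum_{t<T}(\kappa_t-g),
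\end{equation}
where the infima are over policies under which $T$ has finite mean. For an ergodic stationary policy the ratio in \eqref{gh} is its average cost. Write $\nabla h(j)=h(j)-h(j-1)$ and $Qu(x)=\E u(Y_x+1)$. For unbounded $C$, Lemma~\ref{lem:oe} below shows that
\begin{equation}\label{oe}
g+h(x)=C(x)+\E h(Y_x)+\min\{\lambda,\;pQ\nabla h(x)\},\qquad x\ge0.
\end{equation}
The first term in the minimum belongs to the passive action and the second to the active action.

\begin{defn}\label{def:index}
Let $\mathcal P(\lambda)=\{x:\lambda\le pQ\nabla h(x)\}$ be the set of states in which passivity is optimal. The server is indexable if $\mathcal P(\lambda')\subseteq\mathcal P(\lambda)$ whenever $\lambda<\lambda'$. Its Whittle index is then $W^*(n)=pD-\lambda^*(n)$, where $\lambda^*(n)=\sup\{\lambda:n\in\mathcal P(\lambda)\}$.
\end{defn}

\section{Derivation of Whittle's index}\label{sec:index}
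We introduce the marginal job in Section~\ref{sec:marginal} and use it to study (H1) and (H2) in Section~\ref{sec:threshold}. These two subsections also apply to bounded costs. Section~\ref{sec:indexability} proves indexability, Section~\ref{sec:main} identifies the index, and Section~\ref{sec:stable} returns to $K$ servers.

\subsection{The marginal job}\label{sec:marginal}
The first lemma describes what becomes of one additional job during a slot.

\begin{lem}\label{lem:mix}
For each $i\ge2$ there is a random variable $Z_i$, whose law is a mixture of the laws $\Bin(m_{i-1},t)$ with $q/m_i\le t\le q/m_{i-1}$, such that for every function $h$
\[
\E h(Y_i)-\E h(Y_{i-1})=\E\nabla h(i-Z_i).
\]
Moreover $\P(Z_i=0)=\P(R_i=0)$.
\end{lem}
\begin{proof}
For $i>d$ take $Z_i=R_d$. For $2\le i\le d$ it suffices to treat $h(x)=z^x$ and compare coefficients. Put $\gamma(t)=t+(1-t)z$, $s=q/i$ and $s'=q/(i-1)$. Since $\gamma'(t)=1-z$ and $\gamma(s')-1=(1-s')(z-1)$,
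\[
\E z^{Y_i}-\E z^{Y_{i-1}}=\gamma(s)^i-\gamma(s')^{i-1}
=(z-1)\Big[(1-s')\gamma(s')^{i-1}+i\int_s^{s'}\gamma(t)^{i-1}dt\Big].
\]
The weights sum to one because $i(s'-s)=s'$. Also $(z-1)\gamma(t)^{i-1}=\E\nabla h(i-X)$ for $X\sim\Bin(i-1,t)$. This proves the identity, and the coefficient of $z^i$ gives the last claim.
\end{proof}

Define non-negative kernels on $\{1,2,\dots\}$ by
\[
Mu(i)=\E u(i-Z_i),\qquad M^+u(i)=\E u(i+1-Z_i)\qquad(i\ge2),
\]
with $Mu(1)=(1-q)u(1)$ and $M^+u(1)=(1-q)u(2)$. Let $A=(1-p)M+pM^+$. Applying Lemma~\ref{lem:mix} to $h$ and to $h(\cdot+1)$, and checking $i=1$ directly, we obtain for $u=\nabla h$ and $i\ge1$
\begin{equation}\label{diff}
\begin{gathered}
\E h(Y_i)-\E h(Y_{i-1})=Mu(i),\qquad \E h(Y_i+\psi)-\E h(Y_{i-1}+\psi)=Au(i),\\
Qu(i)-Qu(i-1)=(M^+-M)u(i).
\end{gathered}
\end{equation}
In particular $Y_x$ is stochastically increasing in $x$. The next lemma is proved in Appendix~\ref{app:tails}.

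\begin{lem}\label{lem:tails}
\begin{enumerate}[(a)]
\item If $X$ is a mixture of laws $\Bin(m,t)$ with $t\le q/m$, then $\P(X=k+1)\le\frac q2\P(X=k)$ and $\P(X\ge k+1)\le\frac q2\P(X\ge k)$ for $k\ge1$. In particular $\rho_i\le q/2$.
\item For $i\ge2$, the ratio $\eta_i(k)=\P(Z_{i+1}\ge k+1)/\P(Z_i\ge k)$, with $0/0=0$, is non-increasing in $k\ge1$ and at most $\rho_i$.
\end{enumerate}
\end{lem}

Call a matrix $P$ on $\{1,\dots,B\}$ \emph{marginal} if each row is the corresponding row of $M$ or of $A$, and row $B$ is that of $M$. We regard $P$ as moving the position of a marginal job. The job leaves the system only from position $1$, with probability $q$, and from every other position it can move down. It therefore leaves almost surely, and $(I-P)^{-1}=\sum_{t\ge0}P^t$ is finite and non-negative.

A job that starts at $i>j$ must enter $\{1,\dots,j\}$. By Lemma~\ref{lem:tails}(a), it enters at $j$ with probability at least $1/2$. Hence
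\begin{equation}\label{visit}
(I-P)^{-1}c\,(i)\ge\tfrac12\sum_{j\le i}c(j)=\tfrac12C(i).
\end{equation}

\subsection{Threshold policies}\label{sec:threshold}
For $n\ge0$ let $P_n$ be the marginal matrix on $\{1,\dots,n+1\}$ whose first $n$ rows are those of $A$. Let $v_n=(I-P_n)^{-1}c$, that is,
\begin{equation}\label{vn}
v_n(i)=c(i)+Av_n(i)\quad(1\le i\le n),\qquad v_n(n+1)=c(n+1)+Mv_n(n+1).
\end{equation}
Set $\lambda_n=pQv_n(n)$. Thus $\lambda_n/p$ is the expected lifetime cost of a marginal job that starts at $Y_n+1$ and pays $c(j)$ for each slot spent in position $j$.

\begin{prop}\label{prop:H1}
For all $n\ge0$ we have $F_n>F_{n-1}$ and $W(n)=pD-\lambda_n$.
\end{prop}
\begin{proof}
Put $h(x)=\sum_{j=1}^xv_n(j)$ and
\[
a(x)=C(x)+\E h(Y_x+\psi)-h(x),\qquad b(x)=C(x)+\lambda_n+\E h(Y_x)-h(x).
\]
By \eqref{diff} and \eqref{vn}, $a(0)=\dots=a(n)$ and $b(n)=b(n+1)$. The definition of $\lambda_n$ gives $a(n)=b(n)$, so all these numbers coincide. Average them against $\pi^n$, using $a$ in the active states and $b$ in the passive state, and do the same for $\pi^{n-1}$. The terms in $h$ cancel by stationarity. We get $\bar C_n+\lambda_n(1-F_n)=\bar C_{n-1}+\lambda_n(1-F_{n-1})$, or
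\[
\bar C_n-\bar C_{n-1}=\lambda_n(F_n-F_{n-1}).
\]
This holds for every non-decreasing cost, while $F_n$ does not depend on the cost. For $C(x)=\mathbf 1\{x>n\}$ the left side is $\pi^n(n+1)>0$ and $\lambda_n\ge0$. Hence $F_n>F_{n-1}$, and the formula follows.
\end{proof}

Hypothesis (H2) therefore says that $\lambda_n$ is non-decreasing. Each step can be tested on a single $v_n$.

\begin{lem}\label{lem:sign}
For $n\ge1$, the difference $\lambda_n-\lambda_{n-1}$ is a positive multiple of $\omega_n:=(M^+-M)v_n(n)$.
\end{lem}
\begin{proof}
By \eqref{vn}, the restriction $\delta$ of $v_n-v_{n-1}$ to $\{1,\dots,n\}$ satisfies $\delta=P_{n-1}\delta+p\omega_n\mathbf 1_{\{n\}}$. So $\delta$ is $\omega_n$ times a non-negative vector. By \eqref{diff}, $\lambda_n-\lambda_{n-1}=p\omega_n+pQ\delta(n-1)$.
\end{proof}

We do not need $v_n$ to be increasing. It is enough to show that once it decreases, it keeps decreasing.

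\begin{prop}\label{prop:H2}
Under \eqref{ratio}, $W(n)\le W(n-1)$ for all $n\ge1$. The inequality is strict if $c(n+1)>0$.
\end{prop}
\begin{proof}
We show that $\omega_n\ge0$, strictly if $c(n+1)>0$. Put $y(j)=\nabla v_n(j)$ for $2\le j\le n+1$. For $s\in\{0,p\}$ and $2\le i\le n+1$ let
\[
L_s(i)=\sum_{k=1}^{i-1}\big[(1-s)\P(Z_i\ge k)+s\P(Z_i\ge k+1)\big]\,y(i+1-k).
\]
Telescoping gives $v_n(i)-Mv_n(i)=L_0(i)$ and, for $i\le n$, $v_n(i)-Av_n(i)=L_p(i)-p\P(Z_i=0)y(i+1)$. If $n=1$, then $\P(Z_2\ge1)y(2)=c(2)$ and $\omega_1=(1-q)y(2)$, and we are done. Let $n\ge2$. Then $\omega_n=\E y(n+1-Z_n)$, and \eqref{vn} yields
\begin{gather}
L_p(i)=c(i)+p\P(Z_i=0)\,y(i+1)\qquad(2\le i\le n),\label{Lp}\\
L_0(n)=c(n)+p\omega_n,\qquad L_0(n+1)=c(n+1).\label{L0}
\end{gather}

\emph{Step 1.} Let $2\le i\le n$. Suppose that no negative term of $y(2),\dots,y(i)$ precedes a non-negative one, and that $y(i+1)<0$. We claim that
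\begin{equation}\label{cross}
L_s(i+1)<\eta\,L_s(i)\quad\text{for some }\eta\in[0,\rho_i].
\end{equation}
For $2\le j\le i$ and $k=i+1-j$, the coefficient of $y(j)$ in $L_s(i+1)$ is $\zeta_j$ times its coefficient in $L_s(i)$, where $\eta_i(k+1)\le\zeta_j\le\eta_i(k)$. By Lemma~\ref{lem:tails}(b), $0\le\zeta_2\le\dots\le\zeta_i\le\rho_i$. Let $\eta$ be the value of $\zeta_j$ at the first $j\le i$ with $y(j)<0$, or $\zeta_i$ if there is none. Then $\zeta_jy(j)\le\eta y(j)$ for all $j\le i$. The remaining term of $L_s(i+1)$ is a positive multiple of $y(i+1)$. This proves \eqref{cross}.

\emph{Step 2.} We show by induction on $i\in\{2,\dots,n\}$ that $y(i)<0$ implies $y(i+1)<0$. By \eqref{Lp} it suffices to show $L_p(i)<c(i)$. If $y(2)<0$, then $L_p(2)<0\le c(2)$. If $i\ge3$ and $y(i)<0$, then \eqref{Lp} gives $L_p(i-1)<c(i-1)$. The induction hypothesis allows us to apply \eqref{cross} at $i-1$, so
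\[
L_p(i)<\eta L_p(i-1)\le\rho_{i-1}c(i-1)\le c(i).
\]

\emph{Step 3.} If some $y(j)$ is negative, then $y(n+1)<0$, and \eqref{cross} applies with $i=n$ and $s=0$. By \eqref{ratio} and \eqref{L0},
\[
\eta\,c(n)\le c(n+1)<\eta\,\big(c(n)+p\omega_n\big),
\]
so $\omega_n>0$. Otherwise $y\ge0$, and hence $\omega_n\ge0$. If in this case $c(n+1)>0$, then \eqref{L0} gives $y(n+2-k)>0$ for some $1\le k\le m_n$. Since $k-1\le m_{n-1}$, we have $\P(Z_n=k-1)>0$, and again $\omega_n>0$.
\end{proof}

\subsection{Indexability}\label{sec:indexability}
In the rest of Section~\ref{sec:index}, $C$ is unbounded. Condition \eqref{ratio} is not assumed. The following two lemmas are proved in Appendices~\ref{app:oe} and~\ref{app:comp}.

\begin{lem}\label{lem:oe}
For every $\lambda$, the pair \eqref{gh} solves \eqref{oe}, with $h(0)=0$ and $Q\nabla h(x)\ge\frac12(1-q)C(x+1)$. It is the only solution with $h(0)=0$ for which the passive action attains the minimum outside a finite set.
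\end{lem}

\begin{lem}\label{lem:comp}
Let $B\ge2$, $b_1,\dots,b_{B-1}\in[0,p]$, $b_B=0$ and $f\ge0$. Suppose that $u(1)=0$ and
\begin{equation}\label{lin}
u(i)=f(i)+Mu(i)+b_iQu(i)-b_{i-1}Qu(i-1),\qquad 2\le i\le B.
\end{equation}
Then $Qu(x)\ge0$ for $0\le x<B$.
\end{lem}

Let $g^n=\bar C_n+\lambda(1-F_n)$ be the average cost of threshold $n$. By Proposition~\ref{prop:H1},
\begin{equation}\label{gain}
g^n-g^{n-1}\ \text{ has the sign of }\ \lambda_n-\lambda .
\end{equation}
Averaging \eqref{oe} against $\pi^n$ shows that $g^n\ge g$, with equality exactly when the actions of threshold $n$ attain the minimum in all of $0,\dots,n+1$. Consequently
\begin{equation}\label{first}
g^{m-1}=g\ \text{ for }m=\min\mathcal P(\lambda),\qquad\text{and}\qquad g^{n-1}=g\ \Longrightarrow\ n\in\mathcal P(\lambda).
\end{equation}
In particular $g=\min_ng^n$.

\begin{prop}\label{prop:indexable}
An LPS-$d$ server with unbounded non-decreasing cost is indexable in the sense of Definition~\ref{def:index}.
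\end{prop}
\begin{proof}
First let $\lambda\le\lambda_0=pc(1)/q$, and let $u$ solve the triangular system $u=c+Mu$. Then $u(1)=c(1)/q$. The other rows of $M$ sum to one, so induction gives $u\ge u(1)$, and thus $pQu\ge\lambda$. By \eqref{diff}, the pair $g=\lambda$, $h(x)=\sum_{j=1}^xu(j)$ solves \eqref{oe}. By Lemma~\ref{lem:oe}, $\mathcal P(\lambda)$ contains every state.

Now let $\lambda>\lambda_0$. By \eqref{gain} and \eqref{first}, $0\notin\mathcal P(\lambda)$, so \eqref{oe} at $0$ gives $g=p\nabla h(1)<\lambda$. Put
\[
t_\lambda=\lambda-g=\max_n(\lambda F_n-\bar C_n)>0,\qquad U_\lambda=\frac{p\nabla h-\lambda}{t_\lambda}.
\]
Then $t_\lambda$ is non-decreasing in $\lambda$, $U_\lambda(1)=-1$, and $\mathcal P(\lambda)=\{x:QU_\lambda(x)\ge0\}$. Differencing \eqref{oe} gives, for $i\ge2$,
\[
U_\lambda(i)=\frac{p\,c(i)}{t_\lambda}+MU_\lambda(i)+p\min\{0,QU_\lambda(i)\}-p\min\{0,QU_\lambda(i-1)\}.
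\]
Take $\lambda'>\lambda$ and $u=U_\lambda-U_{\lambda'}$. The function $\min\{0,\cdot\}$ is non-decreasing and $1$-Lipschitz, so
\[
p\min\{0,QU_\lambda(x)\}-p\min\{0,QU_{\lambda'}(x)\}=b_xQu(x)\quad\text{with }b_x\in[0,p].
\]
By Lemma~\ref{lem:oe} we may take $b_x=0$ for all large $x$. Thus $u(1)=0$, and \eqref{lin} holds for all large $B$ with $f=p(1/t_\lambda-1/t_{\lambda'})c\ge0$. Lemma~\ref{lem:comp} gives $QU_\lambda\ge QU_{\lambda'}$, so $\mathcal P(\lambda')\subseteq\mathcal P(\lambda)$.
\end{proof}

\begin{rmk}\label{rmk:work}
An additional job can shorten a busy period. Take $d=2$ and threshold $1$, and let $\tau(x)$ be the mean time to reach $0$ from $x$. In the limit $q\to1$ we have $\tau(0)=0$, $\tau(1)=1/(1-p)$ and $\tau(x)=\frac43+\frac23\tau(x-1)+\frac13\tau(x-2)$ for $x\ge2$. This gives $\tau(4)-\tau(3)=(28-\tau(1))/27$. Hence $\tau(4)<\tau(3)$ if $p>27/28$ and $q$ is close enough to $1$. Balancing admissions against departures shows that the marginal work of state $3$, in the sense of \cite{NM06}, is $q\pi^1(0)(\tau(4)-\tau(3))$, which is then negative.
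\end{rmk}

\subsection{Whittle's index}\label{sec:main}
We can now state the main result.

\begin{thm}\label{thm:main}
Let $p,q\in(0,1)$ and $1\le d\le\infty$, and let $C$ be non-decreasing and unbounded, with $C(0)=0$. Then {\rm(H1)} holds, the server is indexable, and its index $W^*$ has the following properties.
\begin{enumerate}[(i)]
\item $W^*=W$ if and only if $W$ is non-increasing. If $n$ is the first state with $W(n+1)>W(n)$, then $W^*(n)>W(n)$.
\item If $C$ satisfies \eqref{ratio}, in particular if $C$ is convex, then for all $n\ge0$
\[
W^*(n)=pD-\frac{\bar C_n-\bar C_{n-1}}{F_n-F_{n-1}}=pD-p\,\E v_n(Y_n+1).
\]
This sequence is non-increasing, and it is strictly decreasing if $C$ is strictly increasing.
\item In all cases, $\ \min_{m\le n}W(m)\le W^*(n)\le pD-\frac12p(1-q)C(n+1)$.
\end{enumerate}
\end{thm}
\begin{proof}
Propositions~\ref{prop:H1} and~\ref{prop:indexable} give (H1) and indexability.

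(iii) The upper bound follows from Lemma~\ref{lem:oe}. If $\lambda>\max_{m\le n}\lambda_m$, then $g^{m-1}>g^m\ge g$ for all $m\le n$ by \eqref{gain}. So $\min\mathcal P(\lambda)>n$ by \eqref{first}. Hence $\lambda^*(n)\le\max_{m\le n}\lambda_m$, which is the lower bound.

(i) Suppose that $(\lambda_m)$ is non-decreasing. At $\lambda=\lambda_n$, \eqref{gain} shows that $g^{n-1}=\min_mg^m$, so $n\in\mathcal P(\lambda_n)$. Thus $\lambda^*(n)\ge\lambda_n$, and (iii) gives equality.

Suppose instead that $\lambda_0\le\dots\le\lambda_n$ and $\lambda_{n+1}<\lambda_n$. At $\lambda=\lambda_n$ we have $g^{-1}\ge\dots\ge g^n>g^{n+1}$. By continuity there is $\lambda<\lambda_n$ at which $g^m>g^{n+1}$ for all $m\le n$. Then $n\notin\mathcal P(\lambda)$ by \eqref{first}, and indexability gives $\lambda^*(n)\le\lambda<\lambda_n$.

(ii) Combine (i) with Propositions~\ref{prop:H1} and~\ref{prop:H2}.
\end{proof}

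\subsection{Stability of the heuristic}\label{sec:stable}
Whittle's index policy sends an arrival to a server with the largest $W_k^*(n_k)$, that is, with the smallest $\lambda_k^*(n_k)$. If $D<\infty$, it blocks when all indices are negative, and the queues stay bounded by Theorem~\ref{thm:main}(iii). The case left open in \cite{AGV,BP} is the one without blocking.

\begin{prop}\label{prop:stable}
Suppose that every $C_k$ is unbounded and non-decreasing, and that $p<\sum_kq_k$. Under Whittle's index policy without blocking, with any fixed rule for ties, the system empties in finite mean time from every state. In particular it has a unique stationary law.
\end{prop}
\begin{proof}
Each $\lambda_k^*(n)$ is finite and tends to infinity with $n$, by Theorem~\ref{thm:main}(iii). We can therefore choose levels $\ell_0<\ell_1<\cdots\to\infty$ recursively such that, for all $k$,
\[
\lambda_k^*(n)<\ell_r\ \text{ and }\ |n'-n|=1\quad\Longrightarrow\quad\lambda_k^*(n')<\ell_{r+1}.
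\]
Put $f_k(n)=\min\{r:\lambda_k^*(n)<\ell_r\}$. Then $f_k(n)\to\infty$ and $|f_k(n+1)-f_k(n)|\le1$, and the selected server minimizes $f_k(n_k)$.

Let $V(\vec n)=\sum_k\sum_{j=1}^{n_k}f_k(j)$. If queue $k$ changes by $\xi_k$ in a slot, its term in $V$ changes by at most $\xi_kf_k(n_k)+\xi_k^2$. Moreover $\E\xi_k^2\le1+q_k+q_k^2\le3$. The drift of $V$ is thus at most
\[
p\min_kf_k(n_k)-\sum_{k:n_k>0}q_kf_k(n_k)+3K
\le-\Big(1-\frac p{\sum_kq_k}\Big)\sum_kq_kf_k(n_k)+\sum_kq_kf_k(0)+3K.
\]
This is at most $-1$ outside a finite set. By Foster's criterion that set is reached, and returned to, in finite mean time. From each of its states a bounded run of slots without arrivals empties the system with positive probability. The claim follows.
\end{proof}

\section{Whittle's index for particular cost criteria}\label{sec:costs}
Convex costs satisfy \eqref{ratio}. So does every differentiable increasing $C$ with $C'(x+1)\ge\frac12C'(x)$ for $x\ge1$, which includes $n^\alpha$ for all $\alpha>0$ and $\log(1+n)$. Under FCFS we have $\rho_j=0$, and we recover the monotonicity in \cite[Proposition 4]{AGV}. We now show that FCFS is the only LPS-$d$ discipline that needs no condition.

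\subsection{Geometrically decreasing increments}
For $2\le d<\infty$ let $z_d=1+\frac dq(e^{2\pi\mathrm i/d}-1)$, and let $z_\infty=1+2\pi\mathrm i/q$.

\begin{prop}\label{prop:sharp}
Let $2\le d\le\infty$, $q\in(0,1)$ and $0<r<1/|z_d|$. There is an unbounded non-decreasing cost with $c(j+1)\ge rc(j)$ for all $j$ such that, for all small enough $p$, {\rm(H2)} fails and $W^*\ne W$.
\end{prop}

For $d=2$ we have $1/|z_2|=q/(4-q)=\rho_j$ for all $j\ge2$, so the constant in \eqref{ratio} is exact. For general $d$, $z_d-1$ has non-positive real part and modulus at most $2\pi/q$. Hence $1/|z_d|\ge q/\sqrt{q^2+4\pi^2}>q/7$.

\begin{proof}
Fix an integer $J\ge2$. Take $c(j)=0$ for $j\le J$ and $c(J+1+k)=r^k$ for $k\ge0$. As $p\to0$, \eqref{vn} shows that $\lambda_n/p\to Qv(n)$, where $v=c+Mv$. Note that $v$ vanishes on $\{1,\dots,J\}$.

As $i\to\infty$, both $R_i$ and $Z_i$ converge to the law with generating function $\varphi(z)=(1+q(z-1)/d)^d$, or $\varphi(z)=e^{q(z-1)}$ if $d=\infty$. By induction on $k$, the values $v(J+1+k)$ converge as $J\to\infty$, and the generating function $G$ of their limits satisfies $G=1/(1-rz)+\varphi G$. The limits $\mu_k=\lim_JQv(J+k)$ have generating function $\varphi G$. With $\mu_{-1}=0$ we obtain
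\[
\sum_{k\ge0}(\mu_k-\mu_{k-1})z^k=\frac{(1-z)\varphi(z)}{(1-\varphi(z))(1-rz)}.
\]
The right side has a pole at $z_d$, so the radius of convergence is less than $1/r$. It is analytic at each point of $[0,1/r)$, because the only non-negative zero of $1-\varphi$ is a simple zero at $1$.

Pringsheim's theorem \cite[Theorem IV.6]{FS} states that a power series with non-negative coefficients and finite radius of convergence is singular at the positive point of its circle of convergence. Hence $\mu_k<\mu_{k-1}$ for some $k$, and $k\ge1$ since $\mu_0>0$. For $J$ large and then $p$ small, $\lambda_{J+k}<\lambda_{J+k-1}$. These two numbers involve only $c(1),\dots,c(J+k+1)$. Setting all later increments equal to $1$ makes $C$ unbounded, and Theorem~\ref{thm:main}(i) applies.
\end{proof}

\subsection{The mean--variance criterion}
The second criterion in the experiments of \cite{AGV} is
\[
C(n)=\beta n+(1-\beta)\big(\E R_n^2-\theta\,\E R_n\big).
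\]
We take $0<\beta\le1$ and $\theta\le1$. Then $c(1)=\beta+(1-\beta)(1-\theta)q$, $c(j)=\beta+(1-\beta)q^2/(j(j-1))$ for $2\le j\le d$, and $c(j)=\beta$ for $j>d$. So $C$ is increasing and unbounded.

\begin{prop}\label{prop:mv}
Let $p,q\in(0,1)$ and let $C$ be the cost above.
\begin{enumerate}[(a)]
\item $W^*=W$ if $d\in\{1,\infty\}$, or if $2\le d<\infty$ and $\beta(1-\rho_d)\,d(d-1)\ge(1-\beta)\rho_dq^2$.
\item If $d=2$ and $\beta$ is small enough, then $W(4)>W(3)$, and hence $W^*\ne W$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) For $2\le j<d$ we have $c(j+1)/c(j)\ge(j-1)/(j+1)\ge\rho_j$, because $\rho_2=q/(4-q)<1/3$ and $\rho_j<1/2$. For $j>d$ the increments are constant. The stated inequality is \eqref{ratio} at $j=d$.

(b) By continuity it suffices to prove $\omega_4<0$ at $\beta=0$. Put $a=q/2$ and $b=1-a$, and let $y=\nabla v_4$. Equations \eqref{Lp} and \eqref{L0}, which do not rely on \eqref{ratio}, give
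\begin{align*}
(1-p)(1-b^2)y(2)-pb^2y(3)&=q^2/2,\\
(1-p)a^2y(i-1)+\big[(1-p)(1-b^2)+pa^2\big]y(i)-pb^2y(i+1)&=0\qquad(i=3,4),\\
a^2y(4)+(1-b^2)y(5)&=0.
\end{align*}
Reading upwards, $y(5),y(4),y(3),y(2)$ either all vanish or alternate strictly in sign. The first equation then forces $y(2)>0$, so $y(5)<0$. Finally, $\omega_4=a^2y(3)+2ab\,y(4)+b^2y(5)$ and $p\omega_4=L_0(4)=a^2y(3)+(1-b^2)y(4)$. Subtracting gives
\[
(1-p)\omega_4=b^2y(5)-a^2y(4)=y(5)<0.\qedhere
\]
\end{proof}

\section{Concluding remark}\label{sec:end}
For unbounded non-decreasing costs, an LPS-$d$ server is always indexable, and \eqref{closed} is its index provided the cost increments do not drop too quickly. We have not determined the best constant in \eqref{ratio} for $d\ge3$; it lies between $1/|z_d|$ and $\sup_j\rho_j$. We also have no closed form for $W^*$ when (H2) fails. Batch arrivals would need further ideas, since our proofs use the fact that a queue grows by at most one job per slot.

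\appendix
\section{Proofs of lemmas}

\subsection{Proof of Lemma~\ref{lem:tails}}\label{app:tails}
(a) For $\Bin(m,t)$ and $1\le k\le m$, the ratio of consecutive probabilities is
\[
\frac{(m-k)t}{(k+1)(1-t)}\le\frac{(m-1)q}{2(m-q)}\le\frac q2.
\]
The resulting inequality is preserved by mixing and by summing over $k$.

(b) Let $X\sim\Bin(m,t)$ and $X'\sim\Bin(m',t')$ be components of $Z_i$ and $Z_{i+1}$. Then $m=m_{i-1}$, $m'=m_i\in\{m,m+1\}$ and $t'\le q/m_i\le t$. For $0\le k\le m$, the ratio $\P(X'=k+1)/\P(X=k)$ is a constant times
\[
\frac{\binom{m'}{k+1}}{\binom mk}\left(\frac{t'(1-t)}{t(1-t')}\right)^k.
\]
The first factor is $(m-k)/(k+1)$ or $(m+1)/(k+1)$, so the ratio is non-increasing. Equivalently,
\[
\P(X'=k+2)\P(X=k)\le\P(X'=k+1)\P(X=k+1).
\]
This inequality is bilinear in the two laws, so it passes to the mixtures. Hence $\P(Z_{i+1}=l+1)/\P(Z_i=l)$ is non-increasing on $0\le l\le m$. For $k\le m$, $\eta_i(k)$ is the average of these ratios over $l\ge k$ with weights $\P(Z_i=l)$. For $k>m$ both tails vanish. So $\eta_i$ is non-increasing.

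Finally, $Z_{i+1}$ is stochastically smaller than $R_i$, and $\P(Z_i\ge1)=\P(R_i\ge1)$. Thus $\eta_i(1)\le\rho_i$.\qed

\subsection{Proof of Lemma~\ref{lem:oe}}\label{app:oe}
\emph{Construction.} Restrict the problem to $\{0,\dots,B\}$, allowing only the passive action at $B$. Under every policy, state $0$ is reached within $B$ steps with probability bounded away from zero. For a finite problem with this property, the optimality equation has exactly one solution $(g,h)$ with $h(0)=0$ \cite[Section 7.4]{Bert}.

Put $u=\nabla h$. For each $i\ge1$, take an action that attains the minimum at $i$, and use the same action to bound the minimum at $i-1$. By \eqref{diff}, $u\ge c+Pu$ for a marginal matrix $P$. So $u(i)\ge C(i)/2$ by \eqref{visit}. Since $\P(R_x=0)\ge1-q$,
\[
Qu(x)\ge\tfrac12(1-q)C(x+1)\qquad(x<B).
\]
Hence there is an $x_0\ge1$, independent of $B$, such that the passive action attains the minimum at every $x\ge x_0$. For $B'>B\ge x_0$, the solution for $B'$ restricts to the solution for $B$, by uniqueness. Together these solutions define a solution of \eqref{oe} with the stated bound.

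\emph{Identification.} Let $(g,h)$ be any solution with $h(0)=0$ for which the passive action attains the minimum outside a finite set. We show that it is given by \eqref{gh}. For every policy, \eqref{oe} gives
\begin{equation}\label{verify}
\E_x\sum_{t<\min(T,s)}(\kappa_t-g)\ \ge\ h(x)-\E_x[h(N_s);T>s].
\end{equation}
Equality holds for the minimizing policy that breaks ties in favour of passivity. That policy keeps the queue in a finite set, so $T$ and the accumulated cost have finite means.

For $x\ge1$ let $H(x)=\E_x\sum_{t<T}(1+C(N_t))$ under the policy that is always passive. By \eqref{oe}, $|h(x)-\E h(Y_x)|\le\gamma(1+C(x))$ for some constant $\gamma$, and therefore $|h|\le\gamma H$. Since $Y_x$ is stochastically increasing, the queue under any policy can be coupled above the always passive queue. So $H$ is a lower bound for the same expectation under any policy, and
\[
\E_x[\,|h(N_s)|;T>s]\le\gamma\,\E_x\sum_{s\le t<T}(1+C(N_t)).
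\]
The right side tends to $0$ whenever $T$ and the accumulated cost have finite means, and other policies do not affect \eqref{gh}. Let $s\to\infty$ in \eqref{verify}. The case $x=0$ identifies $g$, and the general case identifies $h$.\qed

\subsection{Proof of Lemma~\ref{lem:comp}}\label{app:comp}
Put $h(x)=\sum_{j=1}^xu(j)$, so that $h(0)=h(1)=0$.

\medskip\noindent\emph{Step 1: reduction by continuity.}
If $f=0$, then \eqref{lin} says that $h(x)-\E h(Y_x)-b_xQu(x)$ equals a constant $e$ for $1\le x\le B$. Then $h(x)$ is $e$ times the mean time to reach $0$ for the queue with arrival probabilities $b_x$. Since $h(1)=0$, we get $e=0$ and $u=0$. Thus \eqref{lin} has a unique solution with $u(1)=0$, and it is continuous in $(b,f)$. We may therefore assume $f>0$.

Consider the numbers
\[
\sigma(i)=u(i)+u(i-1)\quad(2\le i\le B),\qquad w(x)=Qu(x)\quad(1\le x<B),
\]
and note that $Qu(0)=0$. For $b=0$ we have $u(i)>0$ for $i\ge2$, so all of them are positive. Replace $b$ by $sb$ and let $s$ increase from $0$ to $1$. By continuity it suffices to prove the following: \emph{if all $\sigma(i)$ and $w(x)$ are non-negative, then all are positive.}

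Assume that they are non-negative. Use \eqref{lin} at $i$, and then the sum of \eqref{lin} at $i$ and at $i-1$. Since $f>0$, $w\ge0$ and $0\le b_x\le1$, \eqref{diff} gives
\begin{align}
u(i)&>\E h(Y_i)-\E h(Y_{i-1}+1)\qquad(i\ge2),\label{I1}\\
\sigma(i)&>\E h(Y_i)-\E h(Y_{i-2}+1)\qquad(i\ge3).\label{I2}
\end{align}
If $\sigma(2)=0$, then $h$ vanishes on $\{0,1,2\}$, which contradicts \eqref{I1}. So $u(2)=\sigma(2)>0$. For $i>d$, \eqref{I1} reads $u(i)>0$. This completes the proof for $d\le2$, and we now assume $d\ge3$.

\medskip\noindent\emph{Step 2: alternating sums.}
Given $\nu_0,\dots,\nu_{i-1}$, extended by zero, put $\alpha_k=\nu_k-\nu_{k+1}+\nu_{k+2}-\cdots$. Since $\nu_k=\alpha_k+\alpha_{k+1}$,
\begin{equation}\label{alt}
\sum_{k=0}^{i-1}\nu_ku(i-k)=\alpha_0u(i)+\sum_{k=1}^{i-1}\alpha_k\sigma(i+1-k).
\end{equation}
Let $X$ be a mixture of laws $\Bin(m,t)$ with $2\le m\le i-1$ and $0<t\le q/m$, and take $\nu_k=\P(X=k)$. By Lemma~\ref{lem:tails}(a), $\alpha_k\ge0$ for $k\ge1$. Also $\alpha_0$ is an average of numbers $(1-2t)^m\in(0,1)$. Hence
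\begin{equation}\label{bin}
\E u(i-X)\ge\alpha\,u(i)\quad\text{for some }\alpha\in(0,1).
\end{equation}

\medskip\noindent\emph{Step 3: $w>0$.}
We have $w(1)=(1-q)u(2)>0$. Suppose that $w(x)=0$ for some $x\ge2$, and put $i=x+1$. Then \eqref{lin} and \eqref{bin} give $u(i)>\E u(i-Z_i)\ge\alpha u(i)$, so $u(i)>0$. Applying \eqref{bin} again, $w(x)=\E u(i-R_x)>0$, a contradiction.

\medskip\noindent\emph{Step 4: $\sigma>0$.}
Suppose that $\sigma(i)=0$ for some $i\ge3$.

If $i=3$, then $h(0)=h(1)=h(3)=0<h(2)$. The left side of \eqref{I1} is $-h(2)$ and the right side is at least $-h(2)$, a contradiction.

If $i>d$, then $Y_i$ has the law of $Y_{i-1}+1$, so the right side of \eqref{I2} is $\E u(i-Z_{i-1})$. This is positive by \eqref{bin}, because $u(i)>0$ and $m_{i-2}\ge2$. Again we have a contradiction.

There remains the case $4\le i\le d$. Put $\tilde R=\min(R_i,i-1)$. Since $h(0)=h(1)$, we have $\E h(Y_i)=\E h(i-\tilde R)$. Let $\epsilon=0$ if $u(i)\ge0$ and $\epsilon=1$ otherwise. Adding $\epsilon$ times \eqref{I1} to \eqref{I2} and telescoping, we obtain
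\[
\epsilon u(i)>\sum_{k=0}^{i-1}\nu_ku(i-k),\qquad
\nu_k=\P(R_{i-2}\ge k)+\epsilon\P(R_{i-1}>k)-(1+\epsilon)\P(\tilde R>k).
\]
Here $\nu_k=0$ for $k\ge i-1$. Step 5 shows that
\begin{equation}\label{two}
\P(R_{i-2}=k)\ge2\,\P(\tilde R=k+1)\qquad(2\le k\le i-2).
\end{equation}
So $\nu_k$ is non-increasing for $k\ge2$, and $\alpha_k\ge0$ for $k\ge2$. In \eqref{alt}, $\alpha_1$ multiplies $\sigma(i)=0$. Therefore
\begin{equation}\label{contra}
\epsilon u(i)>\alpha_0u(i),\qquad \alpha_0=1-o(R_{i-2})+\epsilon\,o(R_{i-1})-(1+\epsilon)\,o(\tilde R),
\end{equation}
where $o(X)$ denotes the probability that $X$ is odd.

For $2\le m\le d$, the number $o(R_m)=\frac12\big(1-(1-2q/m)^m\big)$ is at most $1/2$ and decreases in $m$. Since $i\ge4$, we have $(q/i)^i\le\frac12(1-2q/i)^i$, so $o(\tilde R)\le o(R_i)+(q/i)^i\le1/2$. If $\epsilon=0$, then $\alpha_0\ge0$ and $u(i)\ge0$. If $\epsilon=1$, then $\alpha_0\le1$ and $u(i)<0$. Both cases contradict \eqref{contra}.

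\medskip\noindent\emph{Step 5: proof of \eqref{two}.}
For $2\le k\le i-3$,
\[
\frac{\P(R_i=k+1)}{\P(R_{i-2}=k)}
=\frac{(i-1)\,q\,(i-q)}{i\,(k+1)(i-k-1)}\Big(\frac{i-2}i\Big)^{i-2}\Big(\frac{i-q}{i-2-q}\Big)^{i-2-k}.
\]
This increases with $q\in(0,1]$, so we bound it at $q=1$. We have $(k+1)(i-k-1)\ge2(i-2)$ and $i-2-k\le i-4$. Also $\big(\frac{i-1}{i-3}\big)^{i-3}\le\big(\frac i{i-2}\big)^{i-2}$, because $(1+2/x)^x$ is increasing. The ratio is therefore at most
\[
\frac{(i-1)^2}{2i(i-2)}\cdot\frac{i-3}{i-1}<\frac12.
\]
For $k=i-2$, a union bound gives
\[
\P(\tilde R=i-1)\le i\Big(\frac qi\Big)^{i-1}=q\Big(\frac{i-2}i\Big)^{i-2}\P(R_{i-2}=i-2)\le\tfrac14\,\P(R_{i-2}=i-2).
\]
This proves \eqref{two} and the lemma.\qed

\end{document}
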